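# Many Parties, Few Platforms: A Logarithmic Law for Spatial Competition with Gaussian Satisficing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the satisficing model of spatial competition, two parties share a platform when voters are tolerant and separate when they are not. We ask how many distinct platforms $n$ parties offer. We work on the line, with a Gaussian satisfaction function, a fixed tolerance $q$, and a fixed but arbitrary voter density. We prove that in every pure Nash equilibrium all but $o(n)$ of the parties stand on $O(\log n)$ points. For a Gaussian electorate with standard deviation greater than $q$, the total number of platforms has exact order $\log n$, although the distribution of parties converges to a continuous law. For an electorate supported on an interval of length $L$, the number is at most $6(1+L/q)^2$ for all large $n$, and this order is optimal. For large $n$, all parties adopt a single platform near the mean voter when $q$ exceeds the sub-Gaussian constant of the electorate, and never when $q$ is below it. Bounded electorates with nonzero skewness have an interval of tolerances in which, for large $n$, consensus and polarization are both stable under gradient dynamics.

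## 1. Introduction

The oldest question about spatial competition is how much choice it produces. For two competitors, Hotelling [1] and Downs [2] answered that it produces none. With more competitors, their model behaves very differently. When each voter chooses the nearest party, at most two parties share a position in equilibrium, and pure equilibria often fail to exist [3]. Sufficiently noisy voting restores agglomeration at a single point [4, 5], but this describes only the extreme in which all parties coincide.

The satisficing model of Yang, Abrams, Kernell and Motter [6] has a tolerance parameter that moves the system away from this extreme. Venegeroles [7] extended the two-party model to several dimensions. Machado and Venegeroles [8], whose paper is our starting point, study the pitchfork bifurcation at which two parties separate. They identify the mean voter as the high-tolerance limit and propose asymmetry of the electorate as a source of hysteresis. Liu and Lin [9] allow any number of parties, derive criteria for the local stability of the common center, and follow separated states numerically. In a related game, Lovett and Fu [10] observe numerically that clusters of players split repeatedly as their reach decreases.

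The purpose of this paper is to describe the party system beyond the first bifurcation. One might expect that, once the center is unstable, additional parties fill the gaps between existing ones. We show that they almost always copy an existing platform exactly. For every electorate and every tolerance, $O(\log n)$ platforms accommodate all but a vanishing fraction of $n$ parties. In the Gaussian specification of [6], with tolerance below the standard deviation of the electorate, the total number of platforms has exact order $\log n$. These statements concern every pure equilibrium of the finite game.

Two bodies of earlier work enter the argument. First, the game has a potential of Rosenthal's type [11], as is known for location games with limited or probabilistic attraction [12, 13]. Second, its many-party limit turns out to be the maximum likelihood problem for Gaussian mixtures [14], which is also the quadratic rate–distortion problem. Rose [15] showed that the solution of that problem is discrete unless the source is itself a Gaussian mixture. Polyanskiy and Wu [16] used Jensen's formula to bound the number of atoms by the squared range of the data, which gives $O(\log n)$ atoms for a sub-Gaussian sample of size $n$; see [17] for higher dimensions. We use their argument for bounded electorates. Our lower bounds use the trigonometric moment method of Ma, Wu and Yang [18].

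The logarithmic law has a different origin from the one in [16]. There is no sample here, equilibria need not solve a convex problem, and in the hardest cases the limiting problem has a continuous solution. We show that too many platforms would force a certain holomorphic function to be almost constant. Its leading term would then have to cancel the correction due to the finite number of parties. An argument in the spirit of Cramér's theorem [19] shows that this requires a Gaussian electorate. A local form of Hardy's uncertainty principle [20] then excludes the Gaussian as well.

Section 2 defines the model and Section 3 states the results. Section 4 develops the method and treats non-Gaussian electorates, and Section 5 treats Gaussian ones. Section 6 proves the bounds that do not grow with $n$, together with convergence to the mean. Section 7 gives examples, and Section 8 lists open questions.

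## 2. The Model

There are $n\ge2$ parties, with positions $\mathbf u=(u_1,\dots,u_n)\in\mathbb R^n$.

**Assumption 1.** A voter at $x$ is satisfied with party $i$ with probability
$$s_i(x)=f\big((x-u_i)/q\big),\qquad f(t)=e^{-t^2/2},$$
independently across parties. She chooses uniformly among the parties that satisfy her and abstains if there are none.

**Assumption 2.** Voters have a probability density $\rho$ on $\mathbb R$. Neither $\rho$ nor the tolerance $q>0$ depends on $n$.

Since $1/(k+1)=\int_0^1(1-t)^k\,dt$, the expected vote share of party $i$ is, as in [9],
$$V_i(\mathbf u)=\int_{\mathbb R}\int_0^1 s_i(x)\prod_{j\ne i}\big(1-ts_j(x)\big)\,dt\,\rho(x)\,dx. \tag{1}$$
For $n=2$ this is the payoff $\int s_i(1-\frac12s_j)\rho$ of [6, 8].

**Assumption 3.** Each party maximizes $V_i$ over $u_i\in\mathbb R$. An *equilibrium* is a pure Nash equilibrium.

A *platform* is a point occupied by at least one party. We write $B(\mathbf u;I)$ for the number of platforms in $I$, and $B(\mathbf u)=B(\mathbf u;\mathbb R)$. A *consensus* is a profile with $B(\mathbf u)=1$. The distribution of parties is $\nu_n=\frac1n\sum_i\delta_{u_i}$.

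Let $\varphi_q$ be the centered normal density with standard deviation $q$. We call $\rho$ a *$q$-mixture* if $\rho=\varphi_q*\mu$ for some probability measure $\mu$.

**Remark 1.** Limits as $n\to\infty$ hold along every sequence of equilibria, and hence uniformly over equilibria. The threshold implicit in "for large $n$" may depend on $\rho$ and $q$.

## 3. Main Results

### 3.1. The Many-Party Limit

**Proposition 1.** *Equilibria exist for every $n$. There is a unique probability measure $\nu$ such that, with $p(x)=\int f((x-u)/q)\,d\nu(u)$,*
$$D(u):=\int_{\mathbb R}f\big((x-u)/q\big)\frac{\rho(x)}{p(x)}\,dx\le1\qquad\text{for all }u\in\mathbb R. \tag{2}$$
*Along every sequence of equilibria, $\nu_n\to\nu$ weakly.*

Condition (2) is the optimality condition for maximum likelihood mixtures [14]. Weak convergence gives no upper bound on the number of platforms, even when $\nu$ is discrete.

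### 3.2. The Logarithmic Law

**Theorem 1 (Every electorate).** *For every $\rho$ and $q$ there is a constant $C$ such that, for all $n\ge2$, every equilibrium satisfies*
$$B(\mathbf u;I_n)\le C\log n,\qquad I_n=\big[-q\sqrt{\log n},\,q\sqrt{\log n}\big].$$
*The interval $I_n$ contains all but $o(n)$ of the parties.*

Some exceptional parties must be allowed when $\rho$ has heavy tails (Section 7.2). For Gaussian electorates none are needed, and the logarithm is attained.

**Theorem 2 (Gaussian electorates).** *Let $\rho$ be Gaussian with standard deviation $\sigma$.*

*(a) If $q\le\sigma$, every equilibrium has $B(\mathbf u)\le C\log n$, where $C$ depends only on $\sigma/q$.*

*(b) If $q<\sigma$, every equilibrium has*
$$B(\mathbf u)\ge\Big(\frac{\sqrt{\sigma^2/q^2-1}}{2\pi}-o(1)\Big)\log n.$$
*Moreover, $B(\mathbf u;I_n)\ge c\log n$ for some $c>0$ and all large $n$.*

*(c) If $q>\sigma$, every equilibrium is a consensus for large $n$.*

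In case (b), $\nu$ is Gaussian with variance $\sigma^2-q^2$. The party system therefore looks continuous from a distance, while the average platform is shared by a number of parties of order $n/\log n$.

### 3.3. Boundedly Many Platforms

Let $Z(I)$ be the number of zeros of $D'$ in $I\cap\{D=1\}$, counted with multiplicity.

**Theorem 3.**

*(a) If $\rho$ is not a $q$-mixture and $I$ is a compact interval, then $B(\mathbf u;I)\le Z(I)<\infty$ in every equilibrium for large $n$.*

*(b) If $\int e^{ax^2/2}\rho(x)\,dx<\infty$ for some $a>q^{-2}$, the same holds with $I=\mathbb R$.*

*(c) If $\rho$ is supported on an interval of length $L$, then $B(\mathbf u)\le6(1+L/q)^2$ in every equilibrium for large $n$. For every $L$ and $q$, some such $\rho$ has $B(\mathbf u)\ge c(1+L/q)^2$ in every equilibrium for large $n$, with $c>0$ absolute.*

### 3.4. Convergence to the Mean and Bistability

Suppose that $\rho$ has mean $\bar x$ and finite variance $\sigma^2$. Its *sub-Gaussian constant* is
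$$\sigma_*=\inf\Big\{s>0:\int e^{\xi(x-\bar x)}\rho(x)\,dx\le e^{s^2\xi^2/2}\text{ for all }\xi\in\mathbb R\Big\}\in[\sigma,\infty].$$

**Corollary 1.** *The following hold for large $n$.*

*(a) If $q>\sigma_*$, every equilibrium is a consensus, whose position tends to $\bar x$.*

*(b) If $q<\sigma_*$, there is $\varepsilon>0$, independent of $n$, such that no equilibrium has more than $(1-\varepsilon)n$ parties on one platform.*

*(c) Let $\rho$ have bounded support and let $\sigma<q<\sigma_*$. Then the dynamics $\dot u_i=\partial V_i/\partial u_i$ has both an asymptotically stable consensus and a Lyapunov stable compact set of equilibria as in (b). The interval $(\sigma,\sigma_*)$ is nonempty whenever the third central moment of $\rho$ is nonzero.*

Part (a) gives a mean voter theorem at finite tolerance. In part (c), the consensus resists small moves, although a large move would be profitable. The long-run party system then depends on its history, in line with the role proposed for asymmetry in [8].

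## 4. Proof of the General Case

In all proofs we rescale so that $q=1$. We write $\varphi=\varphi_1$, $z=u+\mathrm iy$, and $\hat h(\xi)=\int e^{\mathrm i\xi x}h(x)\,dx$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $\rho$.

### 4.1. Equilibrium Inequalities and the Limit

Set
$$N=\sum_js_j,\qquad p_n=\frac Nn,\qquad G(x,t)=\prod_j(1-ts_j(x)),\qquad g_k(x)=\int_0^1t^{k-1}G(x,t)\,dt.$$
Let $K$ be the number of parties that satisfy a voter at $x$, so that $\mathbb EK=N(x)$. Then $g_1=\mathbb E\frac1{K+1}$ and $g_2=\mathbb E\frac1{(K+1)(K+2)}$. Jensen's inequality and $G\le e^{-tN}$ give
$$\frac1{N+1}\le g_1\le1,\qquad g_2\ge\frac1{(N+1)(N+2)},\qquad g_k\le\min\Big\{g_1,\frac{(k-1)!}{N^k}\Big\}. \tag{3}$$
Consequently
$$0\le1-N^kg_k\le\frac3{1+N}\quad(k=1,2),\qquad g_2\le\frac{4g_1}{1+N}. \tag{4}$$
Define $w=ng_1\rho$ and the entire functions
$$E_k(z)=n\int f(x-z)^kg_k(x)\rho(x)\,dx,\qquad E=E_1=f*w.$$
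For real $u$, the number $E(u)/n$ is the vote share that an additional party would obtain at $u$.

**Lemma 1 (Equilibrium inequalities).** *In equilibrium, $E(u)\le nV_i\le2E(u_i)$ for all $i$ and all real $u$. Moreover, $|E(z)|\le e^{y^2/2}$, and $\int_Jw\le2$ for every unit interval $J$. Hence, with $C$ absolute,*
$$\int_{|x-u|\ge r}f(x-u)^kw(x)\,dx\le Ce^{-kr^2/2}\qquad(k\ge1,\ r\ge0). \tag{5}$$

*Proof.* Let $K_i$ count the satisfying parties other than $i$, and let $\tilde g_i=\mathbb E\frac1{K_i+1}$. Since $K_i\le K\le K_i+1$, we have $g_1\le\tilde g_i\le2g_1$. Party $i$ earns $\int f(x-u)\tilde g_i\rho$ by locating at $u$, which gives the first assertion.

Averaging over $i$ gives $E(u)\le\sum_iV_i\le1$. The remaining bounds follow from $|f(x-z)|=e^{y^2/2}f(x-u)$ and $f(1/2)>1/2$. For (5), sum over unit intervals. ∎

*Proof of Proposition 1.* Consider the potential
$$\Phi(\mathbf u)=\int_{\mathbb R}\int_0^1\frac{1-G(x,t)}t\,dt\,\rho(x)\,dx.$$
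Removing party $i$ lowers $\Phi$ by exactly $V_i>0$. Setting $s_i=0$ when $u_i=\pm\infty$ extends $\Phi$ continuously to $[-\infty,\infty]^n$. Its maximizers therefore form a nonempty compact subset of $\mathbb R^n$, and each is an equilibrium.

By (3) and Lemma 1, every equilibrium satisfies
$$\int \frac{f(x-u)\rho(x)}{p_n(x)+1/n}\,dx\le1.$$
Let $\nu$ be a vague subsequential limit of $\nu_n$. Then $p_n\to p=f*\nu$ pointwise, and Fatou's lemma gives $\nu\neq0$ and (2). Since $1=\int D\,d\nu\le\nu(\mathbb R)$, the measure $\nu$ is a probability measure and $\sup D=1$.

If $\tilde\nu$ is another solution, integrate each inequality (2) against the other measure. This gives $\int(p/\tilde p+\tilde p/p)\rho\le2$, so $p=\tilde p$ on a set of positive Lebesgue measure. Analyticity gives $p\equiv\tilde p$, and Fourier transformation gives $\nu=\tilde\nu$. ∎

**Lemma 2 (Limits).** *Along any sequence of equilibria with $n\to\infty$:*

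*(a) $p_n\to p$ and $E\to D$ locally uniformly on $\mathbb C$, and $E_2\to0$ locally uniformly on $\mathbb R$.*

*(b) For large $n$, $p_n(x)\ge\frac12f(|x|+C)$ for all $x$, and $E(u_i)\ge1/5$ for all $i$.*

*(c) Every finite limit point $u_*$ of platforms has $D(u_*)=1$.*

*(d) $D$ is constant if and only if $\rho$ is a $1$-mixture. In that case $\rho=\varphi*\nu=p/\sqrt{2\pi}$.*

*Proof.* (a) Weak convergence and $|p_n(z)|\le e^{y^2/2}$ give the first claim. Thus $N\to\infty$ and, by (4), $ng_1\to1/p$ locally uniformly on $\mathbb R$. The other claims follow from (4) and the tail bound (5), which also holds for $\rho/p$.

(b) The first claim is tightness. For the second, Lemma 1 gives
$$E(u_i)\ge\tfrac12\sup_{\mathbb R} E\ge\tfrac14\sum_jV_j\ge\tfrac14\int(1-e^{-N})\rho\longrightarrow\tfrac14.$$

(c) The ratio $\tilde g_i/g_1$ lies in $[1,2]$, and is at most $(N+1)/(N-1)$ where $N>1$. Hence $nV_i\to D(u_*)$ when $u_i\to u_*$. Since $nV_i\ge E(u)\to D(u)$ for every $u$, we obtain $D(u_*)=\sup D=1$.

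(d) If $D$ is constant, then $f*(\rho/p-1/\sqrt{2\pi})=0$. The second factor is a tempered distribution and $\hat f$ has no zeros, so that factor vanishes. Conversely, if $\rho=\varphi*\mu$, then $\mu$ satisfies (2) with equality everywhere, and so $\mu=\nu$. ∎

### 4.2. First-Order Conditions in the Complex Plane

For $x\in\mathbb R$ and $0<t<1$, put
$$\kappa_{x,t}(u)=\frac{\partial_uf(x-u)}{1-tf(x-u)}.$$
Differentiating (1) shows that all platforms $v$ of an equilibrium solve the same equation,
$$\iint\kappa_{x,t}(v)\,G(x,t)\rho(x)\,dt\,dx=0. \tag{6}$$
We would like to count its solutions by complex analysis, but the poles of $\kappa_{x,t}$ approach the real axis as $t\to1$. The next lemma shows that, at the platforms, the factors of $G$ cancel the resulting small denominators to all orders. We write $h[v_0,\dots,v_k]$ for the divided difference of $h$.

**Lemma 3 (Cancellation).** *If $v_0,\dots,v_k$ are distinct platforms, then*
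$$G(x,t)\,\big|\kappa_{x,t}[v_0,\dots,v_k]\big|\le6^{k+1}e^{-tN(x)}.$$

*Proof.* Write $s(u)=f(x-u)$, $\kappa=\kappa_{x,t}$ and $a_j=1-ts(v_j)\in(0,1]$. Fourier inversion gives $|s^{(k)}|\le\int|\xi|^k\varphi(\xi)\,d\xi\le(k-1)!$ for $k\ge1$. Thus all divided differences of $s$ and $s'$ have modulus at most $1$.

The Leibniz rule applied to $\kappa\cdot(1-ts)=s'$ gives
$$a_k\,\kappa[v_0,\dots,v_k]=s'[v_0,\dots,v_k]+t\sum_{j<k}\kappa[v_0,\dots,v_j]\,s[v_j,\dots,v_k].$$
So $b_k=a_0\cdots a_k|\kappa[v_0,\dots,v_k]|$ satisfies $b_k\le1+\sum_{j<k}b_j$, whence $b_k\le2^k$. The numbers $a_0,\dots,a_k$ are factors of $G$ belonging to different parties. The product of the remaining factors is at most $e^{k+1-tN}$. ∎

**Definition 1.** Let $\Lambda\ge1$. A bounded open set $\Omega\subset\mathbb C$ is *$\Lambda$-crowded* if $N(x)\ge2\Lambda|f(x-z)|$ whenever $x\in\mathbb R$, $z\in\Omega$ and $|f(x-z)|>1/2$.

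Note that
$$|f(x-z)|>\tfrac12\quad\Longrightarrow\quad|x-u|<|y|+2. \tag{7}$$
For a $\Lambda$-crowded set $\Omega$, let $\Sigma$ consist of the pairs $(x,t)\in\mathbb R\times(0,1)$ with $t|f(x-z)|>1/2$ for some $z\in\Omega$. Define
$$W(z)=-n\iint_{\Sigma^c}\frac{\log(1-tf(x-z))}t\,G\rho\,dt\,dx,\qquad\beta=n\iint_\Sigma e^{-tN}\rho\,dt\,dx.$$

**Lemma 4.** *In equilibrium, $W$ is holomorphic on $\Omega$ and has the following properties there.*

*(a) $|W(z)|\le2e^{y^2/2}$, and $W(u)\ge E(u)-\beta$ for real $u$.*

*(b) For $m=1,2$,*
$$\Big|W(z)-\sum_{k=1}^m\frac{E_k(z)}k\Big|\le e^{(m+1)y^2/2}E_{m+1}(u)+2e^{y^2}\beta.$$

*(c) $|W'[v_0,\dots,v_k]|\le6^{k+1}\beta$ for distinct platforms $v_0,\dots,v_k\in\Omega$.*

*(d) If $\Omega$ lies in a disc of radius $r\ge1$ with real center, then $\beta\le Cre^{-\Lambda}$, with $C$ absolute.*

*Proof.* For $|\zeta|\le1/2$ we have $|\log(1-\zeta)|\le2|\zeta|$ and $|\log(1-\zeta)+\sum_{k\le m}\zeta^k/k|\le|\zeta|^{m+1}$. For real $\zeta$ we also have $-\log(1-\zeta)\ge\zeta$. The contribution of $\Sigma$ to $E_k(z)$ is at most $e^{ky^2/2}\beta$ in modulus. These facts and Lemma 1 give holomorphy, (a) and (b).

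By (6), $W'(v)=-n\iint_\Sigma\kappa_{x,t}(v)G\rho$ at each platform $v\in\Omega$. Thus (c) follows from Lemma 3.

On $\Sigma$ we have $tN>\Lambda$. If $X$ is the projection of $\Sigma$ onto the $x$-axis, then $N\ge1$ on $X$ and
$$\beta\le e^{-\Lambda}\int_X\frac{n\rho}N\le2e^{-\Lambda}\int_Xw.$$
By (7), $X$ lies in an interval of length $4r+4$. Lemma 1 gives (d). ∎

We use the two-constants theorem [21, Section 4.3] in the following form. Let $U\subset\mathbb C$ be bounded, open and connected, let $\Delta\subset U$ be a closed disc, and let $S\subset U$ be compact. There is $\theta\in(0,1]$ such that any subharmonic function that is at most $b$ on $U$, and at most $a\le b$ on $\Delta$, is at most $\theta a+(1-\theta)b$ on $S$.

**Lemma 5 (Many platforms force flatness).** *Let $U\subset\mathbb C$ be bounded, open and connected. Let $I\subset U\cap\mathbb R$ be a compact interval, $S\subset U$ a compact set, and $A>0$. There are $C_1$ and $R_1$, depending only on these data, with the following property.*

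*Suppose that $R\ge R_1$, $a\in\mathbb R$, the set $\Omega=a+RU$ is $R^3$-crowded in some equilibrium, and $B(\mathbf u;a+RI)>C_1R^2$. Then some platform $v\in\Omega$ satisfies*
$$|W(z)-W(v)|\le e^{-AR^2}\qquad\text{for all }z\in a+RS.$$

*Proof.* Choose $\delta>0$ so that the closed discs of radius $6\delta$ centered on $I$ lie in $U$. Cover $I$ by finitely many discs of radius $\delta$ centered on $I$. Let $A'$ be a large constant. If $C_1$ is large enough, the image $\Delta$ of one of these discs under $z\mapsto a+Rz$ contains $m=\lceil A'R^2\rceil$ platforms $v_0,\dots,v_{m-1}$.

Let $\Gamma$ be the concentric circle of radius $5\delta R$. By Lemma 4(a) and Cauchy's estimate, $|W|\le e^{C_0R^2}$ on $\Omega$ and $|W'|\le e^{C_0R^2}$ on $\Gamma$ for large $R$, where $C_0$ depends only on $U$. For $z\in\Delta$, Newton's interpolation formula reads
$$W'(z)=\sum_{k<m}W'[v_0,\dots,v_k]\prod_{j<k}(z-v_j)+\frac1{2\pi\mathrm i}\oint_\Gamma\frac{W'(\zeta)}{\zeta-z}\prod_{j<m}\frac{z-v_j}{\zeta-v_j}\,d\zeta.$$
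Each factor of the last product has modulus at most $1/2$. Hence
$$|W'(z)|\le m(12\delta R)^m\beta+2^{1-m}e^{C_0R^2}.$$
By Lemma 4(d), the first term is at most $\exp(O(A'R^2\log R)-R^3)$. Taking $A'$ and then $R_1$ large, we obtain $|W-W(v_0)|\le e^{-A'R^2/2}$ on $\Delta$.

Now apply the two-constants theorem to $\log|W(a+Rz)-W(v_0)|$ on $U$. The exponent $\theta$ can be chosen independently of $A'$ and $R$, so the claim holds when $A'$ is large enough. ∎

### 4.3. Non-Gaussian Electorates

**Proposition 2.** *There is an absolute constant $C_1$ such that, if $\rho$ is not Gaussian, every equilibrium has $B(\mathbf u;I_n)\le C_1\log n$ for large $n$.*

*Proof.* Put $R=\sqrt{\log n}$. If $\nu$ is not a point mass, move the origin so that $\nu$ charges both open half-lines. For large $n$, the translated interval $I_n$ lies in $[-1.1R,1.1R]$. Take $C_1$ from Lemma 5 with
$$U=\{|u|+|y|<1.41\},\quad I=[-1.1,1.1],\quad S=\{\mathrm iy:|y|\le1.405\},\quad A=3.$$

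Let $z\in RU$ and $|f(x-z)|>1/2$. Then $|x|\le|u|+|y|+2$ by (7), so Lemma 2(b) gives
$$\frac{|f(x-z)|}{N(x)}\le\frac{e^{CR}}n\,e^{xu-u^2/2+y^2/2}\le\frac{e^{CR}}n\,e^{(|u|+|y|)^2/2+2|u|}\le n^{-1/200}$$
for large $n$, because $1.41^2/2<0.995$. Thus $RU$ is $R^3$-crowded.

Suppose that the conclusion fails along a sequence of equilibria with $n\to\infty$. Lemma 5 provides numbers $\lambda=\lambda_n\in[0,2]$ such that
$$|W(\mathrm iy)-\lambda|\le n^{-3}\qquad(|y|\le1.405R). \tag{8}$$
In this range, the term $2e^{y^2}\beta$ of Lemma 4(b) is also at most $n^{-3}$.

*Step 1: the electorate is a mixture.* By (8), Lemma 4(b) and Lemma 2(a), $D$ is constant on the imaginary axis, and hence everywhere. So $\rho=\varphi*\nu=p/\sqrt{2\pi}$. Since $\rho$ is not Gaussian, $\nu$ is not a point mass. Our choice of origin then gives, for large $n$,
$$\frac{p_n(x)}{f(x)}=\int e^{xu-u^2/2}\,d\nu_n(u)\ge c\qquad(x\in\mathbb R). \tag{9}$$

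Set $h_k=n^kf^kg_k\rho$. By (3), (4) and (9),
$$\|h_k\|_1\le C\quad(k\le3),\qquad\|p_n^kh_k-f^k\rho\|_1\le C/n\quad(k=1,2). \tag{10}$$
Also $E_k(\mathrm iy)=n^{1-k}e^{ky^2/2}\hat h_k(ky)$. Put $h_0=h_1-\lambda\varphi$. For $|y|\le1.405R$, the two cases of Lemma 4(b) become
$$|\hat h_0(y)|\le Cn^{-1}e^{y^2/2}, \tag{11}$$
$$|\hat h_2(2y)|\le2ne^{-y^2/2}\|h_0\|_1+Cn^{-1}e^{y^2/2}. \tag{12}$$

We will also use an elementary fact. A product of $k$ translates of $f$ is a translate of $f^k$ times a constant at most $1$. Therefore a product of $k$ factors chosen from $f,p,p_n$ has Fourier transform bounded by $\sqrt{2\pi}\,e^{-\xi^2/(2k)}$.

*Step 2: $h_0$ is polynomially small.* Let $\chi=f\rho-\lambda\varphi p_n$, so that $|\hat\chi(\xi)|\le Ce^{-\xi^2/4}$. By (10), $\|\chi-p_nh_0\|_1\le C/n$, and thus
$$\hat\chi=\tfrac1{2\pi}\,\hat p_n*\hat h_0+O(1/n).$$
The function $\hat h_0$ is bounded, and (11) makes it $O(n^{-1/2})$ on $[-R,R]$. Hence $|\hat\chi(\xi)|\le Cn^{-1/8}$ for $|\xi|\le R/2$. Fourier inversion gives $\|\chi\|_\infty\le Cn^{-1/16}$.

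On $|x|\le R/4$ we have $p_n\ge cn^{-1/32}$ by (9), so the integral of $|h_0|$ over this interval is at most $CRn^{-1/32}$. Since $h_1=fw$, the integral over its complement is at most $Cn^{-1/32}$ by (5). Therefore $\|h_0\|_1\le n^{-1/40}$ for large $n$.

*Step 3: a gap in the spectrum of $h_2$.* Taking $1.4R\le|y|\le1.405R$ in (12), we obtain
$$|\hat h_2(\xi)|\le Cn^{-1/200}\qquad(2.8R\le|\xi|\le2.81R). \tag{13}$$
Define entire functions
$$\ell_n(z)=\frac1{2\pi}\int_{|\xi|\le2.8R}\hat h_2(\xi)e^{-\mathrm i\xi z}\,d\xi,\qquad F_n=p_n^2\ell_n-f^2p/\sqrt{2\pi}.$$
For $|\xi|\ge2.805R$, the support of $\hat\ell_n$ and the Gaussian bounds of Step 1 give $|\hat F_n(\xi)|\le Ce^{-c\xi^2}$. For $|\xi|\le2.805R$, we use (10) to write
$$\hat F_n=\tfrac1{2\pi}\,\widehat{p_n^2}*(\hat\ell_n-\hat h_2)+O(1/n).$$
By (13), the second factor is $O(n^{-1/200})$ on $[-2.81R,2.81R]$, and it is bounded elsewhere. So $|\hat F_n(\xi)|\le Cn^{-c}$ in this range. Since $e^{C\sqrt{\log n}}n^{-c}\to0$, Fourier inversion shows that
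$$p_n^2\ell_n\longrightarrow f^2p/\sqrt{2\pi}\quad\text{locally uniformly on }\mathbb C. \tag{14}$$

*Step 4: the electorate is Gaussian.* Suppose that $p$ has a complex zero of multiplicity $k\ge1$, and take a small disc around it. By Hurwitz's theorem and Lemma 2(a), $p_n$ has $k$ zeros in the disc for large $n$. Thus $p_n^2\ell_n$ has at least $2k$ zeros there, whereas (14) and Hurwitz's theorem give exactly $k$.

Hence $p$ has no zeros. Since $|p(z)|\le e^{|z|^2/2}$, Hadamard's theorem makes $p$ the exponential of a polynomial of degree at most two. Then $\rho=p/\sqrt{2\pi}$ is Gaussian, a contradiction. ∎

The bound in Theorem 1 follows from Proposition 2 and parts (a) and (c) of Theorem 2, after enlarging $C$ to cover small $n$. The last assertion of Theorem 1 is the tightness in Proposition 1.

## 5. Proof of the Gaussian Case

Let $\rho=\varphi_\sigma$ with $\sigma\ge1$. By Lemma 2(d), $\rho=\varphi*\nu$, where $\nu$ is centered normal with variance $\tau^2=\sigma^2-1$. Put
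$$M=n\sqrt{2\pi}\,\rho,\qquad x_*=\sigma\sqrt{2\log(n/\sigma)},\qquad b=\frac1{4\sigma^2}.$$
Then $M(x)=e^{(x_*^2-x^2)/(2\sigma^2)}$ and $\int_{x_*}^\infty M\le\sigma^2/x_*$. The points $\pm x_*$ mark the effective edges of the electorate.

### 5.1. The Density of Parties

**Lemma 6.** *For large $n$, every equilibrium satisfies:*

*(a) $\int_{|x|>x_*}N\le3x_*$ and $\|\varphi*\nu_n-\rho\|_1\le n^{-1/2+o(1)}$.*

*(b) $N(x)\ge e^{bx_*(x_*-|x|)}$ whenever $x_*-|x|\ge5/b$.*

*Proof.* (a) Integrating $E\le1$ against $\nu$ and using (3) gives
$$\int\frac{M^2}{1+N}\le n\sqrt{2\pi}=\int M=\int N.$$
Thus $\int H\le0$, where
$$H=\frac{M^2}{1+N}-2M+N=\frac{(1+N-M)^2}{1+N}-1.$$
Using $H\ge N-2M$ outside $[-x_*,x_*]$, we find
$$\int_{|x|\le x_*}\frac{(1+N-M)^2}{1+N}+\int_{|x|>x_*}N\le2x_*+\frac{4\sigma^2}{x_*}\le3x_*.$$
The Cauchy–Schwarz inequality now gives $\|N-M\|_1\le C\sqrt{nx_*}$. Divide by $n\sqrt{2\pi}$.

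(b) Separate the parties according to whether $|x-u_j|\le\sqrt{2\log n}$. This gives $|N'|\le\sqrt{2\log n}\,(1+N)$, so $\log(1+N)$ is $2x_*$-Lipschitz. On $[-x_*,x_*]$, the function $\log M$ is $x_*$-Lipschitz.

By (3) and Lemma 1, every unit interval contains a point where $1+N\ge M/6$. With $d=x_*-|x|\ge5/b$, we conclude that
$$\log(1+N(x))\ge\log M(x)-4x_*\ge(2bd-4)x_*\ge bdx_*+x_*,$$
which proves the claim. ∎

### 5.2. A Local Uncertainty Principle

Hardy's theorem [20] implies that a nonzero function $f*w$, with $w$ bounded, cannot decay faster than $f$ itself. We need a quantitative version on a finite interval.

**Lemma 7.** *There is an absolute constant $Q>1$ with the following property. Let $r_0>0$, and let $h$ be entire with $|h(z)|\le3e^{y^2/2}$. If $|h(r)|\le e^{-3r^2/4}$ for $r_0\le r\le Qr_0$, then $|h(-r_0)|\le3e^{-r_0^2}$.*

*Proof.* Assume $h\not\equiv0$. The function $v(z)=r_0^{-2}\log|h(r_0z)/3|$ is subharmonic and at most $y^2/2$. Let $T=Q^2$. On the half-disc $\{|\zeta|<T,\ \operatorname{Im}\zeta>0\}$, consider
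$$\tilde v(\zeta)=v(\sqrt\zeta)+\tfrac12\operatorname{Re}\zeta\le\tfrac12\big(\operatorname{Re}\sqrt\zeta\big)^2.$$
Its boundary values are at most $0$ on $[-T,0]$, at most $1/2$ on $[0,1]$, at most $-\zeta/4$ on $[1,T]$, and at most $T/2$ on the arc.

The bounded harmonic function
$$\psi(\zeta)=1+\frac1{4\pi}\operatorname{Im}\Big(\zeta\log\frac{-\zeta}T\Big)+\frac{2T}\pi\arg\frac{T+\zeta}{T-\zeta},$$
with principal branches, equals $1$ on $(-T,0)$ and $1-\zeta/4$ on $(0,T)$. It is at least $3T/4$ on the open arc. The maximum principle gives $\tilde v\le\psi$.

On $|\zeta-\mathrm i|\le1/2$ we have $\psi\le C-(\log T)/(8\pi)$, with $C$ absolute. Thus $v$ obeys a bound of the same form on a fixed disc inside $\{|z|<2\}$, while $v\le2$ throughout $\{|z|<2\}$. For $Q$ large, the two-constants theorem gives $v(-1)\le-1$. ∎

### 5.3. The Upper Bound

*Proof of Theorem 2(a).* Let $\eta=b/(50Q)$. Take $C_1$ from Lemma 5 with
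$$U=\{-1-\eta<u<-4\eta,\ |y|<\eta\},\quad I=[-1,-\tfrac12],\quad S=[-1,-5\eta],\quad A=1.$$
We claim that there is $R_2=R_2(\sigma)$ such that, for large $n$,
$$B\big(\mathbf u;[x_*-R,\,x_*-R/2]\big)\le C_1R^2\qquad\text{whenever }R_2\le R\le x_*. \tag{15}$$
All estimates below hold once $R_2$ is large enough.

Let $\Omega=x_*+RU$. If $z\in\Omega$ and $|f(x-z)|>1/2$, then (7) gives $-3\eta x_*\le x\le x_*-2\eta R$. Hence $x_*-|x|\ge2\eta R$, and Lemma 6(b) yields
$$N(x)\ge e^{2b\eta R^2}\ge2R^3e^{\eta^2R^2/2}\ge2R^3|f(x-z)|.$$
So $\Omega$ is $R^3$-crowded.

Suppose that (15) fails. Lemma 5 gives a platform $v$ such that $\lambda=W(v)$ satisfies
$$|W(x_*-r)-\lambda|\le e^{-R^2}\qquad(r_0\le r\le R),\qquad r_0:=5\eta R.$$
By Lemmas 2(b) and 4, $1/6\le\lambda\le2$.

Fix $r$ with $r_0\le r\le Qr_0=bR/10$, and put $u=x_*-r$. If $|x-u|<0.9r$, then $x_*-|x|\ge r/10$. Lemma 6(b) then gives $N(x)\ge e^{bx_*r/10}\ge e^{r^2}$. By (4) and (5),
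$$E_2(u)\le4\int\frac{f(x-u)^2w(x)}{1+N(x)}\,dx\le4e^{-r^2}+Ce^{-0.81r^2}.$$
Lemma 4(b) with $m=1$ now shows that the entire function $h(z)=E(x_*-z)-\lambda$ satisfies $|h(r)|\le e^{-3r^2/4}$ on $[r_0,Qr_0]$. By Lemma 1, $|h(z)|\le3e^{y^2/2}$. Lemma 7 therefore gives
$$E(x_*+r_0)\ge\tfrac16-3e^{-r_0^2}.$$

There are too few voters beyond $x_*$ for this to hold. Indeed, (5) and $w\le M$ give
$$E(x_*+r_0)\le Ce^{-r_0^2/2}+\sigma^2/x_*.$$
This contradiction proves (15).

Summing (15) over $R=2^{-j}x_*\ge R_2$ bounds the number of platforms in $[0,x_*-R_2]$ by $2C_1x_*^2$. Each party to the right of $x_*-R_2$ contributes at least $\int_{R_2}^\infty f$ to $\int_{x_*}^\infty N$. By Lemma 6(a), there are $O(x_*)$ such parties. The negative half-line is treated by reflection, and $x_*^2\le2\sigma^2\log n$. ∎

### 5.4. The Lower Bound

The next lemma is an instance of the method of [18]. We include its short proof.

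**Lemma 8.** *If $\mu$ is a probability measure supported on $B$ points and $\tau>0$, then*
$$\|\varphi*\mu-\varphi*\varphi_\tau\|_1\ge(2\tau B)^{-1/2}e^{-\pi B/\tau}.$$

*Proof.* Call the left side $\varepsilon$, so that $|\hat\mu(\xi)-\hat\varphi_\tau(\xi)|\le\varepsilon e^{\xi^2/2}$. For $\omega>0$, choose $P(u)=\sum_{j=0}^Bc_je^{\mathrm ij\omega u}$ vanishing on the support of $\mu$, with $\sum|c_j|^2=1$. Parseval's identity on $[-\pi/\omega,\pi/\omega]$ gives the first inequality in
$$\frac{2\pi}\omega\,\varphi_\tau\Big(\frac\pi\omega\Big)\le\int|P|^2\varphi_\tau\,du-\int|P|^2\,d\mu\le(B+1)\,\varepsilon\,e^{B^2\omega^2/2}.$$
Take $\omega^2=\pi/(\tau B)$. ∎

*Proof of Theorem 2(b).* Lemmas 6(a) and 8 give the first assertion. For the second, note that
$$\nu_n(|u|>r)\le2\int_{|x|>r}\varphi*\nu_n.$$
With $r=\frac12\sqrt{\log n}$, Lemma 6(a) shows that $\nu_n(I_n^c)\le n^{-c}$ for large $n$, whatever the original location of the mean. Conditioning $\nu_n$ on $I_n$ therefore changes $\varphi*\nu_n$ by at most $2n^{-c}$ in $L^1$. Apply Lemma 8 to the conditioned measure. ∎

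Theorem 2(c) is the case $\sigma_*=\sigma$ of Corollary 1(a), which we prove next.

## 6. Proof of the Bounded Case: Convergence to the Mean

*Proof of Theorem 3.* (a) By Lemma 2, $D$ is entire and nonconstant, so $Z(I)<\infty$. Suppose that $B(\mathbf u;I)>Z(I)$ along a sequence of equilibria with $n\to\infty$. Select $Z(I)+1$ platforms in $I$ and pass to a subsequence along which they converge. By Lemma 2(c), some point $u_*$ with $D(u_*)=1$ is the limit of $k+1$ distinct platforms $v_0,\dots,v_k$, where $k$ is its multiplicity as a zero of $D'$.

A fixed disc $\Omega\supset I$ is $c_\Omega n$-crowded for some $c_\Omega>0$ and all large $n$. Hence $\beta\to0$, and $W\to D$ uniformly on $\Omega$ by Lemmas 2(a) and 4(b). Lemma 4(c) now gives
$$\frac{D^{(k+1)}(u_*)}{k!}=\lim W'[v_0,\dots,v_k]=0,$$
contrary to the definition of $k$.

(b) By (3) and Lemma 2(b), $w\le\rho/p_n\le Ce^{ax^2/2}\rho$, which is a fixed integrable function. Thus $E(u)\to0$ as $|u|\to\infty$, uniformly for large $n$, and also $D(u)\to0$. So $\rho$ is not a $1$-mixture and $\{D=1\}$ is compact. Since $E(u_i)\ge1/5$, all parties lie in a fixed compact interval. Apply (a).

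(c) For the upper bound we count the zeros of $D'$ as in [16]. Let $\rho$ be supported on $[0,L]$, and put $s=L+1$ and $m_0=\int\rho/p$. All real zeros of
$$D'(z)=\int(x-z)f(x-z)\frac{\rho(x)}{p(x)}\,dx$$
lie in $[0,L]$, and hence in the disc $|z-s|\le s$. We have $|D'(s)|\ge m_0e^{-s^2/2}$, while $|D'(z)|\le3sm_0e^{2s^2}$ on $|z-s|\le2s$. Jensen's formula gives
$$Z(\mathbb R)\le\log_2\big(3se^{5s^2/2}\big)\le6s^2.$$

For the lower bound we may assume that $L$ is large. Let $\gamma=\varphi*\varphi$, and let $\rho=\gamma\mathbf 1_{[-L/2,L/2]}/\alpha$, where the normalizing constant satisfies $\alpha\ge1-e^{-L^2/16}$. Integrating (2) against $\varphi$ gives $\int\rho^2/(\varphi*\nu)\le1/\alpha$. By the Cauchy–Schwarz inequality,
$$\|\rho-\varphi*\nu\|_1^2\le1/\alpha-1.$$
Also $\|\rho-\gamma\|_1=2(1-\alpha)$, and $\varphi*\nu_n\to\varphi*\nu$ in $L^1$ by Scheffé's lemma. Hence $\|\varphi*\nu_n-\gamma\|_1\le5e^{-L^2/32}$ for large $n$. Lemma 8 with $\tau=1$ gives $B(\mathbf u)\ge cL^2$, with $c$ absolute. ∎

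*Proof of Corollary 1.* For the candidate measure $\delta_m$, the function in (2) is
$$D(m+\xi)=e^{-\xi^2/2}\int e^{\xi(x-m)}\rho(x)\,dx.$$
Thus $\nu=\delta_m$ if and only if $m=\bar x$ and $\sigma_*\le1$.

(a) If $\sigma_*<1$, then $D=1$ only at $\bar x$, and $D''(\bar x)=\sigma^2-1<0$. So $Z(\mathbb R)=1$. The hypothesis of Theorem 3(b) holds for $1<a<\sigma_*^{-2}$. That theorem gives consensus, and Proposition 1 gives its limiting position.

(b) If $\sigma_*>1$, the largest atom of $\nu$, if there is one, has mass less than $1$. The claim follows from weak convergence.

(c) The dynamics is the gradient flow of $\Phi$. The sets $\{\Phi>\max\Phi-\varepsilon\}$ are forward invariant and shrink to the set of maximizers. That set is therefore Lyapunov stable, and (b) applies to its elements.

At a consensus $m$, let $T_m(x)=1-(1-f(x-m))^n$ be the turnout at $x$. It tends to $1$ uniformly for $x$ in the support of $\rho$ and $m$ bounded. From (1),
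$$\partial_i\Phi=\frac1n\int(x-m)T_m\rho,\qquad H_1:=\partial_i^2\Phi=\frac1n\int\big((x-m)^2-1\big)T_m\rho.$$
The intermediate value theorem gives a stationary consensus $m_n\to\bar x$, at which $nH_1\to\sigma^2-1<0$. The off-diagonal entries of the Hessian all equal
$$H_2=-\iint(x-m)^2f(x-m)^2\,t\,\big(1-tf(x-m)\big)^{n-2}\rho\,dt\,dx,$$
so $-Cn^{-2}\le H_2\le0$. The eigenvalues $H_1-H_2$ and $H_1+(n-1)H_2$ are thus negative for large $n$, and the consensus is asymptotically stable.

Finally, the cumulant generating function of $x-\bar x$ is $\sigma^2\xi^2/2+m_3\xi^3/6+O(\xi^4)$, where $m_3$ is the third central moment. If $m_3\ne0$, it exceeds $\sigma^2\xi^2/2$ for small $\xi$ of the appropriate sign. Hence $\sigma_*>\sigma$. ∎

## 7. Explicit Examples

### 7.1. The Two-Group Gaussian Electorate

The asymmetric example of [8] mixes two Gaussian groups with standard deviations $0.8$ and $1.4$. It has three regimes.

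- For $q\le0.8$ it is a $q$-mixture, and $\nu$ has full support. The number of platforms in each bounded open interval tends to infinity, but is $O(\log n)$ by Theorem 1.
- For $q>0.8$ the function $\hat\rho(\xi)e^{q^2\xi^2/2}$ is unbounded, so $\rho$ is not a $q$-mixture. Each bounded interval holds boundedly many platforms.
- For $q>1.4$ the total number of platforms is bounded, by Theorem 3(b).

### 7.2. The Cauchy Electorate

Let $\rho(x)=1/(\pi(1+x^2))$ and $q=1$. If no party lies within distance $\sqrt{2\log n}$ of a unit interval $J$, then $N\le1$ on $J$. By (3) and Lemma 1, this forces $\int_J\rho\le4/n$. That inequality fails for every $J\subset[-c\sqrt n,c\sqrt n]$, so every equilibrium has
$$B(\mathbf u)\ge c'\sqrt{n/\log n}$$
for large $n$. Thus $I_n$ cannot be replaced by $\mathbb R$ in Theorem 1.

### 7.3. Other Kernels

For bounded electorates, the formation of blocs does not require Gaussian satisfaction. The next result covers the Cauchy kernel $f(t)=1/(1+t^2)$ considered in [8].

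**Proposition 3.** *In Assumption 1, let $f$ be any even real-analytic function with $f(0)=1$, $f'<0$ on $(0,\infty)$ and $f(t)\to0$ as $t\to\infty$. If $\rho$ has bounded support, then $B(\mathbf u)$ is bounded over all $n$ and all profiles satisfying the first-order conditions.*

*Proof.* Let $J$ be a compact interval supporting $\rho$. The first-order conditions force all parties into $J$, so $N\ge cn$ on $J$.

Suppose that $B(\mathbf u)\to\infty$ along a sequence of such profiles. After passing to a subsequence, $\nu_n$ converges to some $\mu$, and unboundedly many platforms lie in shrinking neighborhoods of one point $u_*$.

The kernel is holomorphic and bounded by $2$ on a complex neighborhood of $J-J$. Define $W$ and $\beta$ as in Section 4.2, with $x\in J$ and $\Sigma=\{t>1/4\}$. Then $\beta\le ne^{-cn/4}$. By (3) and (4), $W$ converges uniformly near $u_*$ to
$$D_\mu(z)=\int f(x-z)\frac{\rho(x)}{(f*\mu)(x)}\,dx.$$
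The proof of Lemma 3 applies on $J$, with a constant depending on $k$, $f$ and $J$ in place of $6^{k+1}$. As in Theorem 3(a), all derivatives of $D_\mu$ of positive order vanish at $u_*$. This is impossible, because $D_\mu$ is real-analytic, positive, and tends to zero at infinity. ∎

## 8. Conclusion

Under Gaussian satisficing, adding parties adds very few alternatives. For every fixed electorate and tolerance, all but a vanishing fraction of $n$ parties share $O(\log n)$ platforms. A Gaussian electorate with standard deviation above the tolerance attains this order, and a bounded electorate supports a number of platforms that does not grow at all. Consensus at the mean voter is the one-platform case of the same phenomenon.

Several questions remain. We have not determined whether $B(\mathbf u)/\log n$ converges for a Gaussian electorate, nor what happens to consensus at $q=\sigma_*$. The upper bound in Theorem 3(c) holds beyond a threshold in $n$ that we have not estimated. The logarithmic law is proved only for the Gaussian kernel on the line. In several dimensions, the critical set of an analytic function can contain curves, so the corresponding question is whether parties concentrate on few points or on sets of lower dimension.

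## References

[1] H. Hotelling, Stability in competition, *Economic Journal* 39 (1929) 41–57.

[2] A. Downs, *An Economic Theory of Democracy*, Harper & Row, 1957.

[3] B. C. Eaton, R. G. Lipsey, The principle of minimum differentiation reconsidered, *Review of Economic Studies* 42 (1975) 27–49.

[4] A. de Palma, V. Ginsburgh, Y. Y. Papageorgiou, J.-F. Thisse, The principle of minimum differentiation holds under sufficient heterogeneity, *Econometrica* 53 (1985) 767–781.

[5] T. Lin, J. M. Enelow, H. Dorussen, Equilibrium in multicandidate probabilistic spatial voting, *Public Choice* 98 (1999) 59–82.

[6] V. C. Yang, D. M. Abrams, G. Kernell, A. E. Motter, Why are U.S. parties so polarized? A "satisficing" dynamical model, *SIAM Review* 62 (2020) 646–657.

[7] R. Venegeroles, Beyond the median voter: A model of how the ideological dimension shapes party polarization, *Physical Review E* 111 (2025) 054316.

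[8] D. M. Machado, R. Venegeroles, Symmetry breaking, hysteresis, and convergence to the mean voter in two-party spatial competition, arXiv:2601.07108 (2026).

[9] J. Liu, W. Lin, A dynamic model of party differentiation under electoral competition, arXiv:2609.26568 (2026).

[10] M. Lovett, F. Fu, Learning dynamics of the influencer's game in resource landscapes, arXiv:2611.17148 (2026).

[11] R. W. Rosenthal, A class of games possessing pure-strategy Nash equilibria, *International Journal of Game Theory* 2 (1973) 65–67.

[12] W. Shen, Z. Wang, Hotelling–Downs model with limited attraction, arXiv:1611.05959 (2016).

[13] O. Ben-Porat, M. Tennenholtz, Shapley facility location games, in: *Web and Internet Economics (WINE)*, 2017.

[14] B. G. Lindsay, The geometry of mixture likelihoods: A general theory, *Annals of Statistics* 11 (1983) 86–94.

[15] K. Rose, A mapping approach to rate-distortion computation and analysis, *IEEE Transactions on Information Theory* 40 (1994) 1939–1952.

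[16] Y. Polyanskiy, Y. Wu, Self-regularizing property of nonparametric maximum likelihood estimator in mixture models, arXiv:2008.08244 (2020).

[17] Y. Han, Y. Shen, Y. Wu, Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions, arXiv:2610.40566 (2026).

[18] Y. Ma, Y. Wu, P. Yang, On the best approximation by finite Gaussian mixtures, arXiv:2404.08913 (2024).

[19] H. Cramér, Über eine Eigenschaft der normalen Verteilungsfunktion, *Mathematische Zeitschrift* 41 (1936) 405–414.

[20] G. H. Hardy, A theorem concerning Fourier transforms, *Journal of the London Mathematical Society* 8 (1933) 227–231.

[21] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
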